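# POSITIVE OPERATOR MULTIPLIERS FOR THE ABSTRACT CONVEX PROGRAM AND AMENABLE CONES

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a strong minimum of the convex program

$$(VP)\qquad \min{}_K\{p(x): g(x)\in -S,\ x\in\Omega\},$$

where $S$ is a proper cone in a finite dimensional space and $p$ takes values in a space $Z$ ordered by $K$. The operator multipliers obtained by facial reduction are positive only on a face of $S$. We ask for which $S$ they can always be made positive on all of $S$. If $Z$ is an infinite dimensional order complete Banach lattice, the answer is: exactly for the amenable cones. For any nonzero order complete vector lattice it is either the amenable cones or the nice cones, and we determine which. Among Banach lattices, amenability is sufficient precisely for those with the countable interpolation property. The spaces $C(Q)$, with $Q$ infinite, compact and metrizable, yield an infinite strictly decreasing sequence of classes between the amenable and the projectionally exposed cones. We find the least dimension in which consecutive classes differ.

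*2020 Mathematics subject classification*: primary 90C25; secondary 46A40, 52A20, 54C65.

*Keywords*: Lagrange multipliers, facial reduction, strong minima, nice cones, amenable cones, projectionally exposed cones, vector lattices, continuous selections.

## 1. Introduction

Borwein and Wolkowicz (1981) proved a multiplier theorem with no constraint qualification by replacing $S$ with its minimal face $S^f$. Their Corollary 4.2 says that a scalar multiplier can always be chosen positive on $S$ exactly when

$$S^+ + (S^f)^\perp=(S^f)^+. \tag{1.1}$$

Their Remark 4.1 notes that a projection of $S$ onto $S^f$ is sufficient. In their fifth section they obtain an operator multiplier for strong minima in an order complete space, but only with $T(S^f)\subset K$. We ask what takes the place of (1.1) if one wants $T(S)\subset K$.

Cones whose faces all satisfy (1.1) are now called *nice*, see Pataki (2013). Those whose faces all admit projections are *projectionally exposed*, see Barker and others (1987). Between them lie the *amenable* cones, which Lourenço (2021) introduced to obtain error bounds. Lourenço and others (2022) found a nice cone in $\mathbf R^4$ which is not amenable, and showed that amenable cones of dimension at most four are projectionally exposed. Lourenço and others (2025) separated the last two classes in $\mathbf R^5$.

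Our first result, Theorem 3.1, shows that amenability is the missing multiplier condition. Each nonzero order complete vector lattice calls for either niceness or amenability, and nothing in between occurs.

Without order completeness a multiplier need not exist, and the question becomes whether an existing one can be made positive. Theorem 5.1 identifies the Banach lattices for which amenability still suffices. Theorem 5.2 settles the question for $C(Q)$ with $Q$ compact and metrizable, by means of classes $\mathcal N_k$ which satisfy

$$\text{nice}=\mathcal N_0\supsetneq\text{amenable}\supsetneq\mathcal N_1\supsetneq\mathcal N_2\supsetneq\cdots\supsetneq\bigcap_k\mathcal N_k\supsetneq\text{projectionally exposed}. \tag{1.2}$$

The classes $\mathcal N_k$ and $\mathcal N_{k+1}$ first differ in dimension $k+4$, see Theorem 5.3.

Section two reduces the question to the extension of positive operators from faces. Section three treats order complete lattices. Section four builds cones with a prescribed extension problem. These are applied to Banach lattices in section five and to finite dimensional objectives in section six.

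Several ingredients are known. The link between linear regularity and bounded extension of positive *functionals* goes back at least to Bauschke and others (1999). The Hahn–Banach argument under countable interpolation is that of Abramovich and Wickstead (1993). The derived maps of section five are those of Brown (1989), and our maps $B^k$ are in the spirit of his examples. Removing unwanted faces by an inner approximation is an idea of Lourenço and others (2025). For non-extendible positive operators on subspaces which meet the interior of a cone, see van Dobben de Bruyn (2020) and Chiribella and others (2022).

## 2. Preliminaries

Throughout, $S$ is a *proper* cone (closed, convex, pointed, with interior) in a Euclidean space $Y$, with dual cone $S^+$. For a face $F$ we put $E=F-F$, so that $E\cap S=F$, and $F^+$ denotes the dual cone of $F$ in $E^*$. The real vector space $Z$ is ordered by a pointed convex cone $K$.

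In $(VP)$, $\Omega$ is a convex set, $p\colon\Omega\to Z$ is $K$-convex and $g\colon\Omega\to Y$ is $S$-convex. Let $A$ be the feasible set and $S^f$ the smallest face containing $-g(A)$. Put $A^f=\Omega\cap g^{-1}(S^f-S)$. A point $a\in A$ is a *strong minimum* if $p(a)\leqslant p(x)$ for all $x\in A$.

DEFINITION 2.1. A *multiplier* at a strong minimum $a$ is a linear $T\colon Y\to Z$ with

$$T(S^f)\subset K,\qquad Tg(a)=0,\qquad p(x)+Tg(x)\geqslant p(a)\quad\text{for all }x\in A^f. \tag{2.1}$$

It is *positive* if $T(S)\subset K$.

We use two results of Borwein and Wolkowicz (1981). First, $g(A^f)\subset S^f-S^f$ (their Proposition 4.1). Second, if $Z$ is an order complete vector lattice then every strong minimum has a multiplier (their (5.6), which rests on Zowe (1975)).

DEFINITION 2.2. A face $F$ of $S$ is

(a) *$Z$-nice* if each linear $T_0\colon E\to Z$ with $T_0(F)\subset K$ has a linear extension $T\colon Y\to Z$ with $T(S)\subset K$;

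(b) *nice* if it is $\mathbf R$-nice, which is condition (1.1) for $F$;

(c) *amenable* if for some $\kappa$ one has $\operatorname{dist}(x,F)\leqslant\kappa\operatorname{dist}(x,S)$ for all $x\in E$;

(d) *projectionally exposed* if some linear projection of $Y$ onto $E$ maps $S$ onto $F$.

The cone $S$ has one of these properties when all its faces do.

A face is projectionally exposed exactly when it is $Z$-nice for every $Z$: in one direction compose $T_0$ with the projection, and in the other extend the identity of $E$. Extreme rays are projectionally exposed. So are nice simplicial faces, since their coordinate functionals extend. Polyhedral cones are projectionally exposed, Barker and others (1987).

PROPOSITION 2.1. *The following are equivalent.*

(i) *$S$ is $Z$-nice.*

(ii) *In every program $(VP)$, a strong minimum which has a multiplier has a positive one.*

(iii) *Statement* (ii) *holds for linear $p$ and $g$, with $\Omega$ a finite dimensional vector space.*

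PROOF. The conditions (2.1) involve only the restriction of $T$ to $S^f-S^f$, so (i) implies (ii). Clearly (ii) implies (iii).

Given $F$ and $T_0$, take $\Omega=E$, $g(x)=-x$ and $p=T_0$. Then $A=S^f=F$, $A^f=E$, and $0$ is a strong minimum. The inequality in (2.1) says that $T_0x\geqslant Tx$ on the subspace $E$. Thus the multipliers are exactly the linear extensions of $T_0$, and (iii) implies (i). ∎

For vector lattices we follow Meyer-Nieberg (1991). If $Z$ is a Banach lattice or is order complete, the ideal $Z_e$ generated by $e>0$ is lattice isomorphic to some $C(Q)$ with $Q$ compact, $e$ corresponding to $1$. In the order complete case $Q$ is extremally disconnected.

We say that $Z$ has the *countable interpolation property* if, whenever two sequences satisfy $a_i\leqslant b_j$ for all $i,j$, some $z$ satisfies $a_i\leqslant z\leqslant b_j$ for all $i,j$. Order complete lattices have this property.

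## 3. A positive multiplier theorem

Write $d(y)=\operatorname{dist}(y,-S)$. This is a sublinear function on $Y$.

LEMMA 3.1. *Let $Z$ be an Archimedean vector lattice and let $T_0\colon E\to Z$ be linear with $T_0(F)\subset K$. Consider the condition*

$$\text{for some } w\in K,\qquad T_0x\leqslant d(x)\,w\quad\text{for all }x\in E. \tag{3.1}$$

(a) *If $T_0$ has an extension which is positive on $S$, then* (3.1) *holds.*

(b) *If $F$ is amenable, then* (3.1) *holds.*

(c) *If* (3.1) *holds and $Z$ has the countable interpolation property, then $T_0$ has an extension which is positive on $S$.*

PROOF. (a) Let $T$ be the extension and put $w=\sum|Tb_i|$ for an orthonormal basis $(b_i)$. Then $|Ty|\leqslant\|y\|w$. If $y$ is the point of $-S$ nearest to $x$, then $T_0x\leqslant T(x-y)\leqslant d(x)w$.

(b) The same argument in $E$ gives $T_0x\leqslant\operatorname{dist}(x,-F)w\leqslant\kappa\,d(x)w$.

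(c) We extend one dimension at a time, keeping $T\leqslant d(\cdot)w$. To adjoin a vector $y$ to the current domain we need $z=Ty$ with

$$Tx-d(x-y)w\leqslant z\leqslant d(x'+y)w-Tx'$$

for all $x,x'$ in that domain. By sublinearity each lower bound lies below each upper bound. Choose $z$ to satisfy these inequalities for $x,x'$ in a countable dense set. The bounds are Lipschitz in $x$ and $x'$ relative to a fixed element of $K$, and $Z$ is Archimedean, so the inequalities hold throughout. The final operator satisfies $T\leqslant 0$ on $-S$. ∎

DEFINITION 3.1. A vector lattice has *property* (L) if, for each order bounded disjoint sequence $(e_k)$ in $K$ and all scalars $N_k\geqslant0$, the sequence $(N_ke_k)$ is order bounded.

Examples are $\mathbf R^n$, the space of all real sequences, and the space of all measurable functions on $[0,1]$ modulo null sets. An infinite dimensional Banach lattice never has (L). It contains a disjoint positive sequence with $\|e_k\|=2^{-k}$, and one may take $N_k=4^k$.

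LEMMA 3.2. *Let $Z$ be an order complete vector lattice without* (L), *or an infinite dimensional Banach lattice. Then every $Z$-nice face is amenable.*

PROOF. Let $(e_k)$ and $(N_k)$ violate (L), chosen as above in the Banach case. Suppose $F$ is not amenable. Pick $x_k\in E$ with $\operatorname{dist}(x_k,-F)>N_kd(x_k)$. Then $d(x_k)>0$, because $E\cap S=F$. Pick $f_k\in F^+$ of norm one with $f_k(x_k)=\operatorname{dist}(x_k,-F)$.

The series

$$T_0x=\sum_k f_k(x)e_k$$

converges in order, or in norm in the Banach case. It defines a linear operator which is positive on $F$. If $F$ were $Z$-nice, disjointness and (3.1) would give

$$N_kd(x_k)e_k\leqslant f_k(x_k)e_k\leqslant (T_0x_k)\vee0\leqslant d(x_k)w .$$

Thus $N_ke_k\leqslant w$ for all $k$, a contradiction. ∎

THEOREM 3.1. *Let $Z\neq0$ be an order complete vector lattice and $F$ a face of $S$.*

(a) *If $Z$ does not have* (L), *then $F$ is $Z$-nice if and only if it is amenable.*

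(b) *If $Z$ has* (L), *then $F$ is $Z$-nice if and only if it is nice.*

PROOF. Part (a) follows from the two lemmas.

(b) Suppose $F$ is $Z$-nice. Let $f\in F^+$ and $e>0$. By (3.1), $f(x)e\leqslant d(x)w$ on $E$. The number $c=\sup\{r: re\leqslant w\}$ is finite, and $f\leqslant c\,d$ on $E$. Lemma 3.1(c), applied to $\mathbf R$, extends $f$. Hence $F$ is nice.

Conversely, suppose $F$ is nice and $T_0(F)\subset K$. The range of $T_0$ lies in a principal ideal, which we identify with $C(Q)$. The sets

$$D_k=\{q\in Q: (T_0x)(q)\leqslant k\,d(x)\text{ for all }x\in E\}$$

are closed and increasing. They cover $Q$, because each functional $x\mapsto(T_0x)(q)$ extends to a member of $S^+$. Their interiors $U_k$ are clopen, since $Q$ is extremally disconnected. By Baire's theorem $\bigcup U_k$ is dense.

Let $e_k$ be the indicator function of $U_k\setminus U_{k-1}$, with $U_0=\varnothing$. By (L) there is $w\in Z$ with $ke_k\leqslant w$ for all $k$. For $x\in E$, the element $(T_0x)\vee0$ is the supremum of its products with the $e_k$. This is true in $C(Q)$ by density, and hence in $Z$ because $C(Q)$ is an ideal. Each product is at most $d(x)ke_k\leqslant d(x)w$. So (3.1) holds and Lemma 3.1(c) applies. ∎

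Combining this with Proposition 2.1 and the existence of multipliers gives the operator form of Corollary 4.2 of Borwein and Wolkowicz (1981).

COROLLARY 3.1. *Let $Z$ be an infinite dimensional order complete Banach lattice, for example $\ell^2$ or $L^1[0,1]$. Every strong minimum of every program $(VP)$ over $S$ has a positive multiplier if and only if $S$ is amenable. If $S$ is not amenable, failure occurs with linear $p$ and $g$.*

In particular positive multipliers exist over all spectrahedral and hyperbolicity cones, which are amenable by Lourenço and others (2022, 2024).

## 4. Cones with a prescribed face

Let $F$ be a proper cone in a Euclidean space $E$. Fix $x_*\in\operatorname{int}F$ and $\ell\in\operatorname{int}F^+$ with $\ell(x_*)=1$. Let $m\geqslant0$, and let $G$ be a closed set of triples

$$(f,h,t)\in F^+\times\mathbf R^m\times[1,\infty),\qquad f(x_*)=1.$$

We assume that $h$ is bounded on $G$ and that the first coordinates generate $F^+$ as a convex cone. Define $S(G)$ to be the set of $(x,u,s)\in E\times\mathbf R^m\times\mathbf R$ with

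$$s\geqslant0,\quad \ell(x)\geqslant0,\quad\|u\|^2\leqslant s\,\ell(x),\quad f(x)+\langle h,u\rangle+ts\geqslant0\ \text{ for all }(f,h,t)\in G. \tag{4.1}$$

This is a proper cone with $(x_*,0,1)$ in its interior. Its face $s=0$ is $F$.

LEMMA 4.1. *The face $F$ of $S(G)$ is nice. If $f$ lies on the boundary of $F^+$, its extensions in $S(G)^+$ are exactly the finite sums*

$$\sum\lambda_i(f_i,h_i,t_i)+(0,0,t),\qquad \lambda_i>0,\quad (f_i,h_i,t_i)\in G,\quad t\geqslant0,\quad \sum\lambda_if_i=f. \tag{4.2}$$

PROOF. Niceness holds because the first coordinates generate $F^+$. The cone $S(G)$ is dual to $G\cup R$, where

$$R=\{(a\ell,h,t):a,t\geqslant0,\ \|h\|^2\leqslant4at\}.$$

The only limiting direction of $G$ at infinity is $(0,0,1)\in R$. So the union of the rays through $G\cup R$ is closed. It lies in the pointed closed cone $S(G)^+$, so its convex hull is closed and equals $S(G)^+$.

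In a representation of an extension of a boundary point $f$, the term from $R$ has $a=0$, since $\ell$ is interior. Hence that term has $h=0$. ∎

The other faces of $S(G)$ can be removed without changing the extension problem for $F$.

LEMMA 4.2. *There is a proper cone $S'(G)$ in the same space, having $F$ as a face, such that*

(a) *each face of $S'(G)$, other than the cone itself, is a ray or a face of $F$;*

(b) *for every $Z$, the face $F$ is $Z$-nice in $S'(G)$ if and only if it is $Z$-nice in $S(G)$.*

*Consequently, if the cone $F$ is projectionally exposed, then $S'(G)$ is $Z$-nice exactly when $F$ is a $Z$-nice face of $S(G)$.*

PROOF. In the hyperplane $\ell(x)=1$, write $y=(x,u)$. There $S(G)$ is given by $s\geqslant\rho(y)$, where

$$\rho(y)=\max\Big\{\|u\|^2,\ \sup_G\,\frac{-f(x)-\langle h,u\rangle}{t}\Big\}.$$

The function $\rho$ is finite, convex and non-negative. Its zero set is the compact base of $F$, so $\{\rho\leqslant1\}$ lies in some ball $\|y\|\leqslant r$. Put

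$$C=3r^2+1,\qquad \omega(y,s)=s-s^2(C+\|y\|^2).$$

Let $S'(G)$ be the cone over the set $B=\{(y,s):\rho(y)\leqslant\omega(y,s)\}$. On $B$ we have $\rho\leqslant1$ and $0\leqslant s\leqslant1$, so $B$ is compact.

The second derivative of $\omega$ in the direction $(v,\sigma)$ is

$$-2\big(\|sv+2\sigma y\|^2+\sigma^2(C-3\|y\|^2)\big).$$

For $\|y\|\leqslant r$ this is non-positive, and it is negative if $s>0$ and $(v,\sigma)\neq0$. Hence $B$ is convex, and each boundary point with $s>0$ is extreme. The points with $s=0$ form the base of $F$. This gives (a).

Clearly $S'(G)\subset S(G)$. Put $\delta=1/(4C+4r^2)$. If $\rho(y)\leqslant s\leqslant\delta$ then $(y,2s)\in B$. Define

$$\Lambda(x,u,s)=(x+\delta^{-1}s\,x_*,\,u,\,2s).$$

For a nonzero $(x,u,s)$ in $S(G)$, the point $(x+\delta^{-1}sx_*,u,s)$ also lies in $S(G)$. After normalization by $\ell$ its last coordinate is at most $\delta$. Thus $\Lambda S(G)\subset S'(G)$, and in particular $S'(G)$ has interior.

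Now $\Lambda$ is the identity on $E$. An extension positive on $S(G)$ is positive on $S'(G)$. If an extension $T$ is positive on $S'(G)$, then $T\Lambda$ is an extension positive on $S(G)$. This gives (b).

For the last assertion, extend from a face of $F$ first to $E$ and then to the whole space. ∎

EXAMPLE 4.1. In $\mathbf R^3$ let

$$F_\pm=\{x: x_0,x_2\geqslant0,\ (x_1\mp x_0)^2\leqslant4x_0x_2\},\qquad F=F_+\cap F_- .$$

Take $x_*=(1,0,1)$ and $\ell(x)=(x_0+x_2)/2$. Let $G$ consist of the triples $(f,\pm1,1)$ with $f\in(F_\pm)^+$ and $f(x_*)=1$. Then $S(G)\subset\mathbf R^5$ is given by three second order cone constraints:

$$u^2\leqslant s\,\ell(x)\ \text{ with } s,\ell(x)\geqslant0,\qquad x+(s+u)x_*\in F_+,\qquad x+(s-u)x_*\in F_- .$$

It is therefore spectrahedral, and so amenable.

For $|\tau|\leqslant1$ put

$$f_\tau(x)=\frac{(1-|\tau|)x_0+\tau x_1+\tau^2x_2}{1-|\tau|+\tau^2}.$$

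This is a continuous path with $f_\tau(x_*)=1$. It lies in $(F_+)^+$ for $\tau\geqslant0$ and in $(F_-)^+$ for $\tau\leqslant0$.

For $\tau>0$, $f_\tau$ vanishes at $(\tau^2,\tau^2-2\tau,1)$, which lies in $F_+\cap\operatorname{int}F_-$. So only triples with $h_i=1$ can occur in (4.2). The case $\tau<0$ is symmetric. Hence

$$\text{every extension }(f_\tau,h,t)\in S(G)^+\text{ has }h=\operatorname{sign}\tau,\qquad 0<|\tau|\leqslant1. \tag{4.3}$$

## 5. Banach lattices and continuous multipliers

By Lemma 3.2, amenability is necessary for every infinite dimensional Banach lattice. We first decide when it is sufficient.

Recall that a compact space $Q$ is an *F-space* if for each $v\in C(Q)$ some continuous function equals $1$ on $\{v>0\}$ and $-1$ on $\{v<0\}$, Gillman and Jerison (1960). By Seever (1968), this holds exactly when $C(Q)$ has the countable interpolation property.

THEOREM 5.1. *For a Banach lattice $Z$ the following are equivalent.*

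(i) *$Z$ has the countable interpolation property.*

(ii) *Every amenable cone is $Z$-nice.*

(iii) *The cone of Example* 4.1 *is $Z$-nice.*

PROOF. Lemma 3.1 shows that (i) implies (ii), and (ii) implies (iii).

Assume (iii). Let $e>0$, identify $Z_e$ with $C(Q)$, and let $v\in C(Q)$ with $|v|\leqslant1$. The operator

$$(T_0x)(q)=f_{v(q)}(x)$$

is positive on $F$. Let $T$ be a positive extension and put $z=T(0,1,0)$. Choose $e'\geqslant e$ so that $Z_{e'}=C(Q')$ contains the range of $T$.

Let $q'\in Q'$ satisfy $v(q')>0$. Evaluation at $q'$ is a nonzero lattice homomorphism on $Z_e$. So it equals $e(q')$ times evaluation at some $q\in Q$, and $v(q)>0$. The functional $y\mapsto(Ty)(q')$ is positive on $S(G)$ and extends $e(q')f_{v(q)}$. By (4.3), $z(q')=e(q')$. Likewise $z(q')=-e(q')$ wherever $v(q')<0$.

Put $z_1=(z\wedge e)\vee(-e)$, an element of $Z_e$. Then $z_1-e$ is disjoint from $v\vee0$, and $z_1+e$ is disjoint from $v\wedge0$. As a function on $Q$, therefore, $z_1$ equals $\pm1$ on $\{\pm v>0\}$. Thus $Q$ is an F-space, and every principal ideal has the countable interpolation property.

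Given $a_i\leqslant b_j$, finite suprema and infima make the first sequence increasing and the second decreasing. Both then lie in one principal ideal, and (i) follows. ∎

For $Z=C(Q)$, an operator multiplier is a family of functionals depending continuously on $q$. For a face $F$ put

$$\Phi(f)=\{\lambda\in S^+:\lambda|_E=f\},\qquad f\in F^+.$$

Then $F$ is $C(Q)$-nice exactly when $\Phi\circ\gamma$ has a continuous selection for every continuous $\gamma\colon Q\to F^+$.

Let $\Theta$ be any map from a metrizable space to the closed convex, possibly empty, subsets of $\mathbf R^n$. Its *derived maps* are $\Theta_0=\Theta$ and

$$\Theta_{k+1}(\xi)=\{\lambda\in\Theta_k(\xi):\operatorname{dist}(\lambda,\Theta_k(\xi'))\to0\text{ as }\xi'\to\xi\}. \tag{5.1}$$

Their values are closed and convex. We use two selection theorems.

- If $\Theta_k=\Theta_{k+1}$ has non-empty values, then it is lower semicontinuous and so has a continuous selection, Michael (1956).
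- If $\Theta_n$ has non-empty values, where $n$ is the dimension of the target, then $\Theta$ has a continuous selection, Brown (1989).

The following two rules are immediate by induction on $k$.

(R1) A continuous selection of $\Theta$ on an open set is a selection of every $\Theta_k$ there.

(R2) Let $L$ be continuous and $O$ open. If $L(\Theta(\xi)\cap O)\subset\Theta'(\xi)$ for all $\xi$ in an open set, then $L(\Theta_k(\xi)\cap O)\subset\Theta'_k(\xi)$ there.

DEFINITION 5.1. A face $F$ is *$k$-nice* if $\Phi_k(f)\neq\varnothing$ for all $f\in F^+$. The class $\mathcal N_k$ consists of the proper cones all of whose faces are $k$-nice.

Let $Q^{(0)}=Q$, and let $Q^{(k+1)}$ be the set of non-isolated points of $Q^{(k)}$.

THEOREM 5.2. *Let $Q$ be compact and metrizable. A face $F$ is $C(Q)$-nice if and only if it is $k$-nice for every integer $k\geqslant0$ with $Q^{(k)}\neq\varnothing$.*

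PROOF. *Sufficiency.* If no $Q^{(k)}$ is empty, Brown's theorem gives a continuous selection of $\Phi$ itself. Otherwise let $k$ be the largest index with $Q^{(k)}\neq\varnothing$, and put $\Theta=\Phi\circ\gamma$. Then $\Theta_k\supset\Phi_k\circ\gamma$ has non-empty values.

A point $q\notin Q^{(j+1)}$ has a punctured neighbourhood missing $Q^{(j)}$. Induction on $j$ therefore gives $\Theta_i(q)=\Theta_j(q)$ for all $i\geqslant j$. Hence $\Theta_k=\Theta_{k+1}$, and Michael's theorem applies.

*Necessity.* Let $W_0$ be a point. Let $W_k$ be the one point compactification of a disjoint sequence of copies of $W_{k-1}$, and call the added point its top. We claim that for each $f\in F^+$ and $\varepsilon>0$ there is a continuous $\gamma\colon W_k\to F^+$ such that

- $\gamma$ stays within $\varepsilon$ of $f$ and equals $f$ at the top;
- every continuous selection of $\Phi\circ\gamma$ takes its value at the top in $\Phi_k(f)$.

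This is clear for $k=0$. For $k\geqslant1$, consider the open balls with rational centre and radius which are missed by $\Phi_{k-1}(f')$ for points $f'$ arbitrarily close to $f$, where $f'=f$ is allowed. There are countably many. So there is a sequence $f_i\to f$, within $\varepsilon/2$ of $f$, such that each of these balls is missed by infinitely many of the sets $\Phi_{k-1}(f_i)$. It follows that

$$\operatorname{dist}(\lambda,\Phi_{k-1}(f_i))\to0\quad\Longrightarrow\quad\lambda\in\Phi_k(f).$$

On the $i$th copy of $W_{k-1}$ use the map provided for $f_i$ and $\varepsilon/(2i)$. A continuous selection takes values in $\Phi_{k-1}(f_i)$ at the tops of the copies, and these values converge to its value at the top of $W_k$. This proves the claim.

If $Q^{(k)}\neq\varnothing$, then $Q$ contains a copy of $W_k$. To see this, approach a point of $Q^{(k)}$ by distinct points of $Q^{(k-1)}$ and use induction in small disjoint neighbourhoods of them. Extend $\gamma$ to $Q$ by Tietze's theorem, followed by the nearest point map onto $F^+$. A continuous selection over $Q$ now shows that $\Phi_k(f)\neq\varnothing$. ∎

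In particular, a face is $k$-nice exactly when it is $C(W_k)$-nice.

COROLLARY 5.1. *For a face $F$ the following are equivalent.*

(i) *$F$ is $Z$-nice for every Banach lattice $Z$.*

(ii) *$F$ is $C[0,1]$-nice.*

(iii) *$F$ is $k$-nice for all $k$.*

(iv) *$\Phi$ has a continuous selection.*

PROOF. Clearly (i) implies (ii). Theorem 5.2 gives (iii) from (ii), and Brown's theorem gives (iv) from (iii). Finally, the range of any $T_0$ lies in a principal ideal $C(Q)$, so (iv) implies (i). ∎

We now locate the dimension in which each step of this hierarchy appears.

THEOREM 5.3. *Let $k\geqslant0$.*

(a) *A cone in $\mathcal N_k$ of dimension at most $k+3$ belongs to every $\mathcal N_j$.*

(b) *There is a cone of dimension $k+4$ in $\mathcal N_k\setminus\mathcal N_{k+1}$.*

PROOF. (a) Faces of dimension at most two are simplicial. Being nice, they are projectionally exposed. For any other face, subtract from $\Phi(f)$ an extension of $f$ which depends linearly on $f$. The resulting map takes values in $E^\perp$, which has dimension at most $k$. Brown's theorem applies.

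(b) *Step 1. Two families of set-valued maps.* For $j\geqslant1$ put $\sigma_j=(-1)^j$, and let $I_j$ be the interval of points

$$\theta=4^{-j}(1+\tau/2),\qquad|\tau|<1.$$

These intervals lie in $(0,1/2)$, have disjoint closures, and accumulate only at $0$.

Let $B^0(\tau)$ be the empty subset of $\mathbf R^0$ for every real $\tau$. Given $B^k$ with values in $\mathbf R^k$, define for $\theta\in I_j$

$$B^{k+1}(\theta)=\operatorname{conv}\Big(\{(0,\sigma_j)\}\cup\big(j^{-1}B^k(\tau)\times\{-\sigma_j\}\big)\Big),$$

$$\Psi^k(\theta)=\operatorname{conv}\Big(\{(0,j)\}\cup\big(j^{-1}B^k(\tau)\times\{1\}\big)\Big)+\big(\{0\}\times\mathbf R_+\big).$$

For all other real $\theta$ put

$$B^{k+1}(\theta)=[-1,1]^{k+1},\qquad\Psi^k(\theta)=[-1,1]^k\times[1,\infty).$$

Both maps have non-empty convex values. They have closed graphs, by induction on the open intervals $I_j$ and because the values elsewhere contain all the others. We claim that

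$$(B^{k+1})_k\ \text{ and }\ (\Psi^k)_k\ \text{ have non-empty values}, \tag{5.2}$$

$$\big([\delta,1]B^{k+1}\big)_{k+1}(0)=\varnothing\ \text{ for }0<\delta\leqslant1,\qquad(\Psi^k)_{k+1}(0)=\varnothing. \tag{5.3}$$

Here $[\delta,1]B$ denotes the convex set $\{\mu z:\delta\leqslant\mu\leqslant1,\ z\in B\}$.

*Step 2. Proof of* (5.2). The case $k=0$ is clear, so let $k\geqslant1$. Let $\Theta$ be $B^{k+1}$ or $\Psi^k$, and let $c$ be $(0,0)$ or $(0,1)$ respectively. Near each $\theta\neq0$ the map $\Theta$ has a constant selection; near $\overline{I_j}$ use $(0,\sigma_j)$ or $(0,j)$. By (R1), only $\theta=0$ is in question.

On $I_j$ we have

$$\Theta(\theta)\supset c+\big(\varepsilon_jB^k(\tau)\times\{0\}\big),$$

with $\varepsilon_j=1/(2j)$ or $1/j$ respectively. By induction $(B^k)_{k-1}$ has non-empty values. So (R2) gives $\operatorname{dist}(c,\Theta_{k-1}(\theta))\leqslant\sqrt k/j$ on $I_j$.

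Near any other $\theta\neq0$ the constant $c$ is a selection, because $0\in B^k(\tau)$ for $|\tau|\geqslant1/2$. Hence $\operatorname{dist}(c,\Theta_i(\theta))\to0$ as $\theta\to0$, $\theta\neq 0$, for every $i<k$. Since $c\in\Theta(0)$, it follows that $c\in\Theta_k(0)$.

*Step 3. Proof of* (5.3). Assume that $([\eta,1]B^k)_k(0)=\varnothing$ for all $0<\eta\leqslant1$. This is trivial for $k=0$. For $\theta\in I_j$, a point of $[\delta,1]B^{k+1}(\theta)$ has the form

$$(h,y)=\big(\mu z/j,\ \sigma_j(\nu-\mu)\big),\qquad\mu,\nu\geqslant0,\quad\delta\leqslant\mu+\nu\leqslant1,$$

with $z\in B^k(\tau)$ if $\mu>0$. On the open set $\sigma_jy<\delta-2\eta$ we have $\mu>\eta$, so that $jh\in[\eta,1]B^k(\tau)$.

Apply (R2) at $\theta=4^{-j}$, where $\tau=0$, and let $\eta\to0$. The $k$th derived set at $4^{-j}$ lies in $\{\sigma_jy\geqslant\delta\}$. As the signs alternate, the next derived set at $0$ is empty. This completes the induction for $B^{k+1}$.

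Similarly, a point of $\Psi^k(\theta)$ is $(\mu z/j,t)$ with $0\leqslant\mu\leqslant1$ and $t\geqslant(1-\mu)j$. On the open set $t<(1-\eta)j$ we have $\mu>\eta$. So $(\Psi^k)_k(4^{-j})$ lies in $\{t\geqslant j\}$, and $(\Psi^k)_{k+1}(0)$ is empty.

*Step 4. The cone.* Regard $\Psi=\Psi^k$ as a map on the circle $[-\pi,\pi]$ with its ends identified. Take

$$F=\{x\in\mathbf R^3:x_0\geqslant(x_1^2+x_2^2)^{1/2}\},\qquad x_*=(1,0,0),\qquad\ell(x)=x_0,$$

and put

$$f^\theta=(1,\cos\theta,\sin\theta),\qquad G=\{(f^\theta,h,t):(h,t)\in\Psi(\theta)\}.$$

The cone $S(G)$ has dimension $k+4$. Each $f^\theta$ is extreme in $F^+$, so Lemma 4.1 gives $\Phi(f^\theta)=\{f^\theta\}\times\Psi(\theta)$. Restricting the domain can only enlarge derived sets. Hence $\Phi_{k+1}(f^0)=\varnothing$ by (5.3).

Write a general member of $F^+$ as $f=rf^\theta+a\ell$ with $r,a\geqslant0$. We show by induction that for $i\leqslant k$

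$$\Phi_i(f)\supset r\big(\{f^\theta\}\times\Psi_i(\theta)\big)+(a\ell,0,0). \tag{5.4}$$

The right side is non-empty by (5.2), and the case $i=0$ is clear. Where $r>0$, the induction step follows because $(r,\theta,a)$ depends continuously on $f$.

Where $r=0$, it is enough that $\operatorname{dist}(0,\Psi_{i-1}(\theta))$ be bounded, since the first term in (5.4) can then be made to tend to zero with $r$. This distance is locally bounded because $\Psi_i$ has non-empty values, and the circle is compact.

Thus $F$ is $k$-nice but not $(k+1)$-nice in $S(G)$. The cone $F$ is projectionally exposed, as its nontrivial faces are rays. Lemma 4.2, applied to $C(W_k)$ and $C(W_{k+1})$, shows that $S'(G)\in\mathcal N_k\setminus\mathcal N_{k+1}$. ∎

## 6. Finite dimensional objectives

If $K$ is simplicial, then $Z$-nice means nice, as one sees coordinatewise. For every other proper cone $K$, even the conditions of Corollary 5.1 are insufficient.

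THEOREM 6.1. *Let $K$ be a proper, non-simplicial cone in a finite dimensional space $Z$. There is a cone of dimension $\dim Z+2$ which belongs to every $\mathcal N_k$ but is not $Z$-nice.*

PROOF. The cone $K^+$ has more than $\dim Z$ extreme rays. By Straszewicz's theorem, Rockafellar (1970), it has more than $\dim Z$ exposed rays. Choose generators $\phi_1,\dots,\phi_r$ of distinct exposed rays, with $\phi_1$ in the span of the others. Let $P_i\in K$ expose the ray of $\phi_i$.

Fix $x_*\in\operatorname{int}K$. Take an increasing sequence of polyhedral cones $F_j\subset K$ with union dense in $K$, each containing the $P_i$ and having $x_*$ in its interior. For each $i\geqslant2$ the compact sets

$$\{f\in F_j^+: f(x_*)=1,\ f(P_1)=f(P_i)=0\}$$

decrease with $j$ and have empty intersection. So for some $F=F_j$ they are all empty.

Choose any $\ell$ as in section four. Let $G$ consist of the triples $(f,h,1)$, where $f$ is a vertex of the base $f(x_*)=1$ of $F^+$. Here $h=1$ if $f(P_1)=0$, and $h=0$ otherwise.

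Triangulate $F^+$ using these vertices and interpolate the triples linearly. This gives a continuous selection of $\Phi$. By Corollary 5.1 and Lemma 4.2, $S'(G)$ belongs to every $\mathcal N_k$.

The identity of $Z$ maps $F$ into $K$. Suppose it has an extension $T$ with $T(S(G))\subset K$, and put $z=T(0,1,0)$. Then $\phi_iT\in S(G)^+$ extends $\phi_i$, which is a boundary point of $F^+$. Every vertex occurring in its representation (4.2) vanishes at $P_i$. Hence

$$\phi_1(z)=\phi_1(x_*)>0,\qquad\phi_i(z)=0\quad(i\geqslant2).$$

This contradicts the choice of $\phi_1$. By Lemma 4.2, $S'(G)$ is not $Z$-nice. ∎

REMARK 6.1. The chain (1.2) is now complete.

(i) Amenable cones are nice by Lemma 3.1. They include $\mathcal N_1$ by Lemma 3.2, applied to $C(W_1)$. Projectionally exposed cones lie in every $\mathcal N_k$.

(ii) The first inclusion is strict by Lourenço and others (2022). The second is strict by Example 4.1, where (4.3) gives $\Phi_1(f_0)=\varnothing$. The inclusions between the $\mathcal N_k$ are strict by Theorem 5.3, and the last one by Theorem 6.1.

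(iii) Amenable cones of dimension at most four are projectionally exposed. So dimension five is the least possible in Example 4.1, and also in Theorem 6.1 when $\dim Z=3$.

We do not describe the $Z$-nice cones for a given non-simplicial $K$, nor for every individual Banach lattice without the countable interpolation property.

## References

Y. A. Abramovich and A. W. Wickstead (1993), "The regularity of order bounded operators into $C(K)$, II", *Quart. J. Math. Oxford* **44**, 257–270.

G. P. Barker, M. Laidacker and G. Poole (1987), "Projectionally exposed cones", *SIAM J. Algebraic Discrete Methods* **8**, 100–105.

H. H. Bauschke, J. M. Borwein and W. Li (1999), "Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization", *Math. Programming* **86**, 135–160.

J. M. Borwein and H. Wolkowicz (1981), "Characterization of optimality for the abstract convex program with finite dimensional range", *J. Austral. Math. Soc. Ser. A* **30**, 390–411.

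A. L. Brown (1989), "Set valued mappings, continuous selections, and metric projections", *J. Approx. Theory* **57**, 48–68.

G. Chiribella, K. R. Davidson, V. I. Paulsen and M. Rahaman (2022), "Counterexamples to the extendibility of positive unital norm-one maps", arXiv:2204.08819.

J. van Dobben de Bruyn (2020), "Almost all positive continuous linear functionals can be extended", arXiv:2009.11844.

L. Gillman and M. Jerison (1960), *Rings of continuous functions* (Van Nostrand).

B. F. Lourenço (2021), "Amenable cones: error bounds without constraint qualifications", *Math. Programming* **186**, 1–48.

B. F. Lourenço, V. Roshchina and J. Saunderson (2022), "Amenable cones are particularly nice", *SIAM J. Optim.* **32**, 2347–2375.

B. F. Lourenço, V. Roshchina and J. Saunderson (2024), "Hyperbolicity cones are amenable", *Math. Programming* **204**, 753–764.

B. F. Lourenço, V. Roshchina and J. Saunderson (2025), "Inner approximations of convex sets and intersections of projectionally exposed cones", preprint.

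P. Meyer-Nieberg (1991), *Banach lattices* (Springer-Verlag).

E. Michael (1956), "Continuous selections I", *Ann. of Math.* **63**, 361–382.

G. Pataki (2013), "On the connection of facially exposed and nice cones", *J. Math. Anal. Appl.* **400**, 211–221.

R. T. Rockafellar (1970), *Convex analysis* (Princeton University Press).

G. L. Seever (1968), "Measures on F-spaces", *Trans. Amer. Math. Soc.* **133**, 267–280.

J. Zowe (1975), "A duality theorem for a convex programming problem in order complete vector lattices", *J. Math. Anal. Appl.* **50**, 273–287.
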